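\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\Exp{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\N{\mathcal{N}}
\def\U{\mathcal{U}}
\def\Hs{\mathcal{H}}
\DeclareMathOperator{\ri}{ri}

\title{Convex optimization in almost diameter time over lossy networks\\ of bounded treewidth and local dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many communication rounds are needed to minimize a sum of locally coupled convex costs, as in partition-based state estimation. On a radial network, least squares takes two sweeps. We show that general convex costs, including the nonsmooth ones used to reject outliers, can be handled almost as fast. Suppose that the network has $N$ agents, diameter $D$ and bounded treewidth, and that each cost is a Lipschitz convex function of a bounded number of variables in a box. For every $\delta>0$, a deterministic algorithm with one-bit packets reaches accuracy $\varepsilon$ in $O(DN^{\delta}\,\mathrm{polylog}(1/\varepsilon))$ rounds. Every algorithm needs $D$ rounds, while the interior point guarantee is of order $D\sqrt N\log(N/\varepsilon)$. With four-bit packets, up to $T$ consecutive losses on each link are tolerated at the price of a factor $T+1$. The proof rests on a covering theorem for convex sets with a tree structure. The result concerns communication only: the topology is known, local computation is unrestricted, and the constants are very large.
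\end{abstract}

\section{Introduction}\label{sec:intro}
Electric grids, sensor networks and teams of robots produce data in many places at once, and their estimation problems inherit the sparsity of the physical system. In a \emph{partition-based} architecture each agent is responsible for its own portion of the state and knows one term of the cost, which also involves the states of its neighbors. Since links are slow, narrow and unreliable, the time needed to obtain an estimate is governed by communication.

A first family of algorithms iterates local corrections, in the tradition of \cite{BT}. Todescato, Bof, Cavraro, Carli and Schenato \cite{source} proposed a block Jacobi method that tolerates packet losses, with the aim of passing from quadratic to convex costs. They showed local convergence for small step sizes and applied the method to robust estimation on a distribution feeder. A partition-based ADMM for lossy links was given in \cite{admm}, and linear convergence of an asynchronous method under an error bound in \cite{cannelli}. The rate guarantees available for this family deteriorate with the conditioning of the problem.

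A second family passes value functions along a tree \cite{mvr,ding}. For quadratic costs these functions have a few coefficients. For general convex costs, tabulating them takes a number of bits polynomial in $1/\varepsilon$.

A third family avoids both difficulties but pays a power of the size of the network. An interior point step can be computed by sweeping a tree \cite{pakazad}, and the standard theory asks for about $\sqrt N\log(N/\varepsilon)$ steps \cite{NN}. For linear programs of small treewidth the total work can be made nearly linear, with a comparable number of steps \cite{DLY}. For costs with boundedly many arguments, Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong} need only $O(N\log(N/\varepsilon))$ subgradients in total, and a nearly linear number of bits suffices on a shared blackboard \cite{ghadiri}. These queries, however, are chosen one after another. Few rounds are known to suffice for linear programs whose \emph{total} dimension is small \cite{akz}.\\

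\noindent We ask whether a power of $N$ is really the price of passing from quadratic to convex costs. The model is the following.
\begin{definition}[\bf Distributed algorithm]\label{def:alg}
All agents know the graph, the dimensions of the states and the required accuracy. Each agent knows only its own cost. In one \emph{round}, every agent sends one packet to each neighbor and then performs an arbitrary local computation. At the end, each agent outputs its own portion of the state.\hfill$\square$
\end{definition}
\noindent The main contribution is a negative answer for networks of bounded treewidth whose costs are Lipschitz on a box and have boundedly many arguments. For every $\delta>0$, $O(DN^\delta\,\mathrm{polylog}(1/\varepsilon))$ rounds with packets of constant size suffice (Theorem~\ref{thm:main}). For inverse polynomial accuracy this is optimal up to an arbitrarily small power of $N$, on \emph{each} such network. To our knowledge no bound of this kind was known, even for a balanced binary tree.

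The obstacle is that approximation errors add up. If each of many value functions is described to constant relative accuracy around one point, the error of the sum can exceed the optimality gap by a power of $N$. We prove that a short list of local coordinate systems for each function, called a \emph{catalogue}, controls the total error for all candidate solutions at once (Lemma~\ref{lem:cat}).

The other ingredients are borrowed. They are nested decomposition \cite{birge}, the center of gravity method \cite{grun}, the joint use of inner and outer models \cite{dong}, and a synchronizer \cite{awerbuch}. The proof of Lemma~\ref{lem:cat} uses weighted analytic centers \cite{AV}, a leave-one-out argument as in \cite{GW}, and a choice of scale in the spirit of the entropy decrement argument \cite{tao}.

After some preliminaries, Section~\ref{sec:problem} states the problem and Section~\ref{sec:example} gives an example. Section~\ref{sec:sync} describes the algorithm over reliable links. Section~\ref{sec:async} adds packet losses and states the main theorem. Section~\ref{sec:concl} concludes, and the proofs are in the appendices.

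\subsection{Mathematical Preliminaries}
Let $\G$ be a connected undirected graph on $\V=\{1,\dots,N\}$, $N\ge2$, with diameter $D$. The set $\N_i^+$ consists of $i$ and its neighbors. Logarithms are natural unless a base is shown. Volumes and centroids of convex sets are taken in their affine hulls, and $\ri$ is the relative interior.

A closed pointed convex cone $Q\subset\R^p$ defines the order $y\preceq y'\Leftrightarrow y'-y\in Q$. For $a,a'\in\ri Q$ put
$$|y|_a=\min\{\lambda\ge0:\ -\lambda a\preceq y\preceq\lambda a\},\qquad d(a,a')=\log\max\{|a|_{a'},|a'|_a\}.$$
The first is a norm on the span of $Q$, with dual norm denoted by $\|\cdot\|_a$. The second is Thompson's metric. We use four classical facts.
\begin{itemize}
\item[(P1)] Let a graph of treewidth at most $k$ have nonnegative vertex weights. One can delete at most $k+1$ vertices so that each remaining component has at most half of the total weight \cite{RS}. Treewidth does not increase in subgraphs.
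\item[(P2)] Let $\Gamma\subset\R^p$ be compact and convex with centroid $\bar y$. A closed halfspace that excludes $\bar y$ contains at most a fraction $1-1/e$ of its volume \cite{grun}. Moreover, $\bar y+(\bar y-y)/p'\in\Gamma$ for all $y\in\Gamma$ and positive $p'\ge\dim\Gamma$ (Minkowski--Radon). Hence, if $\Gamma\subset Q$, then $y\preceq(1+\dim\Gamma)\bar y$ on $\Gamma$.
\item[(P3)] Let $Q^*$ be the dual cone within the span of $Q$. The function $\varphi(a)=\log\int_{Q^*}e^{-\langle s,a\rangle}ds$ is convex and smooth on $\ri Q$ and tends to $+\infty$ at the relative boundary \cite[Ch.~I]{FK}. Integration along rays shows that $a^\dagger:=-\nabla\varphi(a)$ is $\dim Q$ times the centroid of $\{s\in Q^*:\langle s,a\rangle=1\}$. So (P2) gives
$$|y|_a\le\langle a^\dagger,y\rangle\le p\,|y|_a\qquad(y\in Q).$$
\item[(P4)] In a finite list of vectors of $\R^p$, all but at most $p$ are combinations of the others with coefficients in $[-1,1]$. To see this, take a basis of maximal volume from the list and apply Cramer's rule.
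\end{itemize}
Finally, $H$ and $I$ denote entropy and mutual information of finitely valued random variables \cite{CT}. Conditioning on a variable with $m$ values raises a mutual information by at most $\log m$. If $R_1,\dots,R_m$ are independent given $z$, then $I(z;R_1,\dots,R_m)\le\sum_iI(z;R_i)$.

\section{Problem Formulation}\label{sec:problem}
Agent $i$ has a state $x_i\in[-1,1]^{n_i}$, with $n_i\ge1$, and a cost $J_i$ whose arguments are the states in $\N_i^+$. The problem is
\begin{equation}\label{eq:problem}
J^*=\min_x J(x),\qquad J(x)=\sum_{i=1}^NJ_i\big(\{x_j\}_{j\in\N_i^+}\big).
\end{equation}
An \emph{$\varepsilon$-solution} is a point $\hat x$ of the box with $J(\hat x)\le J^*+\varepsilon$. Throughout, $0<\varepsilon<1/4$.
\begin{ass}[\bf Convex Lipschitz costs]\label{ass:cost}
On its box, each $J_i$ is convex, $1$-Lipschitz for the $1$-norm, and at most $1$ in absolute value.\hfill$\square$
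\end{ass}
\begin{ass}[\bf Bounded treewidth and local dimension]\label{ass:net}
The graph $\G$ has treewidth at most $k$, and $\sum_{j\in\N_i^+}n_j\le k$ for every $i$.\hfill$\square$
\end{ass}
\noindent In particular, all degrees are below $k$. Other known bounds on the box and on the costs reduce to these by scaling, which only changes $\varepsilon$. If $J$ is $\mu$-strongly convex, an $\varepsilon$-solution is within distance $\sqrt{2\varepsilon/\mu}$ of the minimizer. The conditioning then enters our bounds only through its logarithm.
\begin{remark}[\bf The diameter is a lower bound]\label{rem:lower}
Take a shortest path $i_0,\dots,i_D$ and use one coordinate of each state on it. Let $J_{i_0}=\pm x_{i_0}/4$, let $J_{i_l}=|x_{i_l}-x_{i_{l-1}}|/2$ for $l\ge1$, and let all other costs vanish. Then $J^*=-1/4$ and $J\ge\pm x_{i_D}/4$. The output of $i_D$ therefore reveals the sign held by $i_0$, which takes $D$ rounds with packets of any size.\hfill$\square$
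\end{remark}

\section{Motivating example: Robust estimation on a radial feeder}\label{sec:example}
Following \cite{source}, let $x_i\in\R^2$ be the voltage phasor at bus $i$, restricted to a known range. The voltage and current measured there are $y_i=\sum_{j\in\N_i^+}A_{ij}x_j+\text{noise}$. A radial feeder has treewidth one, and closing a tie switch raises the treewidth by at most one. Assumption~\ref{ass:net} thus holds when the degrees and the number of closed ties are bounded.

With squared residuals, the optimal cost of the subtree below a line is a quadratic function of the two voltages at its ends. One sweep collects these functions at the substation and a second distributes the solution.

To reject outliers, \cite{source} charges each residual $r$ the cost $\sqrt{r^2+\nu}$. The value functions then have no fixed finite parametrization. Moreover, the curvature of this cost ranges from about $\nu$ to $\nu^{-1/2}$ for $|r|\le1$, so a better approximation of $|r|$ gives a worse condition number. The bounds below hold uniformly for $0\le\nu\le1$, including the exact $1$-norm.

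\section{Synchronous rounds and reliable links}\label{sec:sync}
We first organize the network into nested regions, and then describe how a region coordinates its parts.\\

\noindent\emph{Clusters.} Let $\beta=4k(k+1)$. A \emph{cluster} is a connected set of agents with at most $\beta$ edges leaving it. Starting from $\V$, split each cluster with more than one agent as follows. Apply (P1) twice, once with unit weights and once with the numbers of leaving edges as weights. Delete both separators. The children are the deleted agents and the remaining components.

Each component has at most half of the agents and at most $\beta/2+2k(k+1)=\beta$ leaving edges. There are at most $b_0=2(k+1)^2$ children, and the hierarchy has depth at most $\log_2N$.

A scalar variable is \emph{shared} by a cluster $u$ if it is an argument both of a cost inside $u$ and of a cost outside. It then belongs to an endpoint of a leaving edge, so there are at most $k\beta$ such variables. Write $x^u$ for their vector and put $p=k\beta+2$. Let $f_u(x^u)$ be the minimum of $\sum_{i\in u}J_i$ over its other arguments. This function is convex, $|u|$-Lipschitz, and bounded by $|u|$. For a single agent it is $J_i$.

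A \emph{$\xi$-cut} of $f_u$ at $x^u$ is an affine function $h\le f_u$ on the box, whose slopes are at most $|u|$ in absolute value, such that $h(x^u)\ge f_u(x^u)-\xi$.\\

\noindent\emph{Stages.} Fix positive integers $\ell,S$, to be chosen from $k$ and $\delta$, and let $n=\lceil(\log_2N)/(S\ell)\rceil$. Extend the hierarchy to depth $Sn\ell$ by making each single agent its own only child. Keep only every $\ell$-th level, so that each node has at most $b=b_0^\ell$ children.

The clusters now at depth $jn$ form \emph{stage} $j$, for $j=0,\dots,S$. Each has a designated member, its \emph{leader}. The \emph{parts} of a cluster are its descendants in the next stage. A cluster and its parts are the root and the leaves of a tree of depth $n$.

\begin{definition}[\bf Tree bodies and catalogues]\label{def:cat}
Consider a rooted tree with all leaves at depth $n$ and at most $b$ children per node. A \emph{tree body} is a nonempty compact convex set $X$ of families $y=(y_u)$, with one vector $y_u\in\R^p$ per node, such that:
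\begin{enumerate}
\item the last coordinate of every $y_u$ is $1$, and the vector at the root is the same for all $y\in X$;
\item $X$ is defined by constraints each of which involves only one node and its children.
\end{enumerate}
Let $X_u$ be the projection of $X$ on node $u$, and $Q_u$ the cone it generates. A \emph{$K$-catalogue} assigns to each leaf $v$ a set $\U_v\subset\ri Q_v$ of at most $K$ points, with the following property. For every $y\in X$ and every probability distribution $\omega$ on the leaves, there is $\tilde y\in X$ such that the leaves satisfying
\begin{equation}\label{eq:cat}
y_v\preceq KU\quad\text{and}\quad U\preceq K\tilde y_v\qquad\text{for some }U\in\U_v
\end{equation}
have $\omega$-probability at least $1/2$.\hfill$\square$
\end{definition}
\begin{lemma}[\bf Small catalogues]\label{lem:cat}
Every tree body has a $K$-catalogue with $K=K_0e^{\gamma n}$, where $K_0\ge1$ depends only on $(p,b)$ and $\gamma>0$ depends only on $p$.\hfill$\square$
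\end{lemma}
\noindent The proof is in Appendix~\ref{app:cat}. The essential point is that $\gamma$ does not depend on $b$. For large $b$, the size $K$ is thus a small power of $b^n$.\\

\noindent\emph{One run of a leader.} The leader of a cluster $o$ receives a value $x^o$ and a tolerance $\xi\in(0,1)$. It may ask its parts $v$ for $\xi$-cuts. An \emph{assignment} is a choice in the box of all variables shared by the parts that extends $x^o$. Thus $f_o(x^o)$ is the minimum of $\sum_vf_v(x^v)$ over assignments.

For each part, the leader keeps a lower model $\check f_v\le f_v$, initially the constant $-|v|$. It also keeps a list of \emph{witnesses}, initially empty. These are points $(x^v,\tau)$ with $\tau\ge f_v(x^v)-2\xi$. Let $\Hs_v$ be the set of affine functions $h$ with $|h|\le2pN$ on the box and $h(x^v)\le\tau$ at all witnesses. For a trial value $\theta\in[-|o|,|o|]$ define
\begin{align*}
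X&=\Big\{(x,\tau):\ x\text{ is an assignment},\ \ \check f_v(x^v)\le\tau_v\le|v|,\ \ \textstyle\sum_v\tau_v=\theta\Big\},\\
\Hs&=\Big\{(h_v)\in\textstyle\prod_v\Hs_v:\ \sum_vh_v(x^v)\ge\theta+\xi\ \text{ for all assignments }x\Big\}.
\end{align*}
These sets contain the candidate solutions and the candidate lower bounds that have not yet been refuted.

We represent a point of $X$ by the vectors $y_u=(x^u,\sum_{v\subseteq u}\tau_v,1)$, padding $x^u$ with zeros. If nonempty, $X$ is then a tree body. Indeed, require at each node that the $\tau$-coordinates of its children add up to its own, and that all copies of a variable in the node and its children agree. A variable shared by a node is shared by all its ancestors below the smallest cluster containing all the costs in which it occurs. The local requirements therefore make all its copies equal.

Given a $K$-catalogue, put $\eta=1/(16K^2)$. For each $U\in\U_v$, cover the unit sphere of $|\cdot|_U$ with at most $(3/\eta)^p$ closed balls of radius $\eta$ centered on it. The intersection of $X_v$ with the cone over such a ball is a \emph{cell}. It is a compact convex set of points $(x^v,\tau)$. Algorithm~\ref{alg:test} either finds a witness in each cell or excludes the cell.

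\begin{algorithm}[ht]
\caption{Test of a trial value $\theta$ (leader of cluster $o$).}\label{alg:test}
\begin{algorithmic}[1]
\While{$X\ne\emptyset$ and $\Hs\ne\emptyset$}\Comment{one phase}
\State choose a $K$-catalogue of $X$ as in Lemma~\ref{lem:cat} and fix its cells
\For{all parts $v$ in parallel, and each cell $\Gamma$ of $v$ in turn}
\While{$\Gamma$ contains no witness but contains a point with $\tau\ge\check f_v(x^v)$}
\State $(\bar x,\bar\tau)\gets$ centroid of $\Gamma'=\{(x^v,\tau)\in\Gamma:\ \tau\ge\check f_v(x^v)-\xi\}$
\State ask part $v$ for a $\xi$-cut $h$ at $\bar x$
\State \textbf{if} $\bar\tau\ge h(\bar x)-\xi$ \textbf{then} record the witness $(\bar x,\bar\tau)$ \textbf{else} $\check f_v\gets\max\{\check f_v,h\}$
\EndWhile
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

A \emph{run} bisects $[-|o|,|o|]$ down to length $\xi$. It keeps the upper half if the test at the midpoint ends with $X=\emptyset$, and the lower half otherwise. Lemma~\ref{lem:run} shows that a run yields a nearly optimal assignment and a cut of $f_o$.\\

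\noindent\emph{The Nested Cutting (NC) algorithm.} A leader answers a request for a cut by performing a run. At stage $S$, an agent answers with a supporting affine function of its own cost. A leader at stage $j$ uses the tolerance $\xi=\varepsilon_j/(4N)$, where $\varepsilon_j=\frac\varepsilon2(8N)^{-j}$.

To solve \eqref{eq:problem}, the leader of $\V$ performs one run and sends the resulting assignment to its parts. They do the same with these values fixed, and so on down to the single agents. All messages are rounded, as specified in Appendix~\ref{app:main}, and are relayed bit by bit inside the cluster concerned.

\section{Asynchronous rounds and lossy links: the Resilient Nested Cutting (RNC) algorithm}\label{sec:async}
Now let each packet either arrive in the iteration in which it is sent or be lost, with no acknowledgment. If an agent is inactive in an iteration, its incoming and outgoing packets count as lost. We use the persistence condition of \cite{source}.
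\begin{ass}[\bf Persistent communication]\label{ass:loss}
On each directed link, at least one packet arrives in any $T+1$ consecutive iterations.\hfill$\square$
\end{ass}
\noindent The RNC algorithm simulates NC. Agent $i$ keeps the number $c_i$ of NC rounds it has completed. Its packet to a neighbor contains $c_i\bmod3$ and the bits that NC addresses to that neighbor in rounds $c_i$ and $c_i+1$, for a total of four bits. The agent completes round $c_i+1$ once it has stored the bit for that round from every neighbor. It keeps transmitting after its last round. No agent needs to know $T$.

\subsection{Theoretical analysis of the RNC algorithm}
\begin{theorem}[\bf Convex optimization in almost diameter time]\label{thm:main}
For every $k$ and $\delta>0$ there are $\ell,S$ and $C$ such that the following holds under Assumptions~\ref{ass:cost} and~\ref{ass:net}, in the model of Definition~\ref{def:alg}. The deterministic NC algorithm, with one-bit packets, outputs an $\varepsilon$-solution within
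\begin{equation}\label{eq:rounds}
C\,D\,N^{\delta}\log^{C}(1/\varepsilon)
\end{equation}
rounds. If Assumption~\ref{ass:loss} also holds, the RNC algorithm, with four-bit packets, outputs the same point within $T+1$ times as many iterations.\hfill$\square$
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}. If packets arrive only at multiples of $T+1$, the example of Remark~\ref{rem:lower} requires $(T+1)D$ iterations. The dependence on both $D$ and $T$ is therefore optimal. Taking a single stage gives a statement about decomposition methods.
\begin{corollary}[\bf Parallel subgradient queries]\label{cor:oracle}
Let Assumptions~\ref{ass:cost} and~\ref{ass:net} hold. Suppose that a central unit with unrestricted computation can obtain, in each round, one value and one subgradient of every $J_i$, at a point chosen separately for each $i$. For every $\delta>0$, it can find an $\varepsilon$-solution in $C(k,\delta)N^\delta\log^3(1/\varepsilon)$ rounds.\hfill$\square$
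\end{corollary}
\begin{remark}[\bf Computation]
Each leader receives a bounded number of bits, so its decisions form a finite table. We give no efficient way of computing that table, and no explicit bound on $K_0$. For this reason we report no simulations.\hfill$\square$
\end{remark}

\section{Conclusions}\label{sec:concl}
On networks of bounded treewidth and local dimension, Lipschitz convex costs on a box can be minimized almost as fast as information can cross the network, with packets of constant size and in spite of losses. In terms of rounds, robust estimation on a radial feeder is thus almost as cheap as least squares. It remains open whether $N^\delta$ can be replaced by a power of $\log N$, and whether small catalogues can be computed efficiently.

\appendix
\section{Proof of Lemma~\ref{lem:cat}}\label{app:cat}
We will build $\tilde y$ from the root down, as a weighted center with weights derived from $\omega$. The task is to show that its value at a typical leaf can be approximately described with little information. Assume $b\ge2$ and put
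$$m=p+1,\qquad c=4p,\qquad\Lambda=\log(2bp),\qquad\kappa=\lceil p\Lambda\rceil.$$

\noindent\emph{Step 1. Weighted centers:}\\
Let $\Sigma$ be the finite set of probability vectors on $\{1,\dots,b\}$ whose entries are positive multiples of $1/(2b)$. Its elements are called \emph{letters}. Number the children of each node, so that a letter $z$ gives each child $w$ a weight $z(w)$. Every probability vector $\pi$ on the children satisfies $\pi\le2z$ for some letter, because the $b$ integers $\lfloor b\pi(w)\rfloor+1$ sum to at most $2b$.

A \emph{lift} of $a\in Q_u$ is a family $(a_w)$ on the children of $u$ such that $(a,(a_w))$ belongs to the cone generated by the corresponding projection of $X$. Every $a\in Q_u$ has lifts. They form a compact convex set, and lifts can be added and scaled.

Linear maps send relative interiors onto relative interiors. So every $a\in\ri Q_u$ has a lift with all $a_w\in\ri Q_w$. For such an $a$, let $(\Psi_w(a,z))_w$ be a lift minimizing $\sum_wz(w)\varphi_w(a_w)$, where $\varphi_w$ is given by (P3) for $Q_w$. We claim that, for every lift $(y_w)$ of any $y\in Q_u$,
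\begin{equation}\label{eq:fair}
\sum_wz(w)\,|y_w|_{\Psi_w(a,z)}\le p\,|y|_a .
\end{equation}
Indeed, scale so that $|y|_a=1$; the case $y=0$ is trivial. Adding a lift of $a-y$ gives a lift $(a_w)$ of $a$ with $y_w\preceq a_w$. Write $\psi_w=\Psi_w(a,z)$. By (P3) and first order optimality, the left side of \eqref{eq:fair} is at most
$$\sum_wz(w)\langle\psi_w^\dagger,a_w\rangle\le\sum_wz(w)\langle\psi_w^\dagger,\psi_w\rangle\le p.$$
Using \eqref{eq:fair} in both directions, we obtain for all $a,a'\in\ri Q_u$ and letters $z,z'$
\begin{align}
d\big(\Psi_w(a,z),\Psi_w(a',z')\big)&\le d(a,a')+\Lambda,\label{eq:lip}\\
\sum_w2z(w)\exp d\big(\Psi_w(a,z),\Psi_w(a',z)\big)&\le c\,\exp d(a,a').\label{eq:nonexp}
\end{align}
Different letters can thus separate two points by $\Lambda$, which grows with $b$. Equal letters separate them on average by an amount independent of $b$.\\

\noindent\emph{Step 2. Walks and schemes:}\\
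A \emph{walk} of length $n$ consists of a tree body with parameters $(p,b)$, a node $u_0$, a point $Y_0\in\ri Q_{u_0}$, and a random sequence $z_1,u_1,\dots,z_n,u_n$. Here $z_t$ is a letter, $u_t$ is a child of $u_{t-1}$, and
\begin{equation}\label{eq:walk}
\Prob[u_t=w\mid z_1,\dots,z_t,u_{t-1}]\le2z_t(w).
\end{equation}
The node $u_t$ determines all earlier nodes. Write $z=(z_1,\dots,z_n)$ and $Y_t=\Psi_{u_t}(Y_{t-1},z_t)$. Let $\bar Y_t$ be obtained in the same way with the uniform letter at every step. It depends only on $u_t$, and $d(Y_t,\bar Y_t)\le\Lambda t$ by \eqref{eq:lip}.

A \emph{scheme} is a sequence of finitely valued random points $U_t\in\ri Q_{u_t}$ with $U_0=Y_0$. Each $U_t$ must be a function of $(z_1,\dots,z_t,u_t)$ and of auxiliary randomness independent of the walk. The \emph{jumps} of the scheme are the numbers $d(\Psi_{u_t}(U_{t-1},z_t),U_t)$. Its \emph{cost} is their expected sum, and its \emph{rate} is $I(z;U_n\mid u_n)$.

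By the triangle inequality, \eqref{eq:nonexp}, \eqref{eq:walk} and $\max\{x,0\}\le e^x$,
\begin{equation}\label{eq:track}
d(Y_n,U_n)\le(\text{sum of the jumps})+E,\qquad E\ge0,\quad\Exp E\le cn.
\end{equation}

From now on, all lengths are powers of $m$. For a given walk and $\lambda>0$, let $F_\lambda$ be the infimum of $\text{cost}+\lambda\cdot\text{rate}$ over all schemes. With $\vartheta=1/\log|\Sigma|$, define
$$G_n(\lambda)=\frac1n\sup_{\text{walks of length }n}\big[F_\lambda+\vartheta H(z\mid u_n)\big],\qquad g(\lambda)=\limsup_{n}G_n(\lambda),\qquad\rho=\sup_{\lambda>0}g(\lambda).$$
We have $\vartheta H(z\mid u_n)\le n$, and the scheme $\bar Y$ has rate zero and cost at most $\Lambda n$. Hence $0\le\rho\le\Lambda+1$. Our goal is to bound $\rho$ in terms of $p$ alone.\\

\noindent\emph{Step 3. Concatenation:}\\
Cut a walk into segments $(t_{j-1},t_j]$, and let $Z_j$ be the letters of segment $j$. At the end of segment $j$ we produce a \emph{record} $V_j$ from $(Z_j,u_{t_j},V_{<j})$ and fresh randomness. We require that $(V_{\le j},u_{t_j})$ determine $U_{t_j}$.

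Conditionally on $(V_{<j},u_{t_{j-1}})$, segment $j$ with starting point $U_{t_{j-1}}$ is itself a walk, because \eqref{eq:walk} is preserved by averaging over the past. We may therefore use any scheme for this conditional walk. The costs add. Since $V_j$ is independent of $(z,u_n)$ given $(Z_j,u_{t_j},V_{<j})$,
\begin{equation}\label{eq:chain}
I(z;V_j\mid V_{<j},u_n)\le I(z,u_n;V_j\mid V_{<j},u_{t_j})=I(Z_j;V_j\mid V_{<j},u_{t_j})=:r_j .
\end{equation}

Now divide the walk into $m$ \emph{windows} of length $n/m$, with letters $Z^1,\dots,Z^m$. Their dependence is measured by
$$\Delta=\sum_{i=1}^mH(Z^i\mid u_n)-H(z\mid u_n)\ \ge0 .$$
Use the windows as segments, with $V_j=U_{t_j}$ and with schemes nearly optimal for the multiplier $\lambda+m\vartheta$. Up to an arbitrarily small slack,
$$\text{cost}+(\lambda+m\vartheta)\sum_jr_j+\vartheta\sum_jH(Z^j\mid V_{<j},u_{t_j})\le n\,G_{n/m}(\lambda+m\vartheta).$$
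Let $V$ be the list of all records. By \eqref{eq:chain}, $I(z;V\mid u_n)\le\sum_ir_i$. This bounds the rate of the concatenated scheme. It also gives $H(Z^j\mid V_{<j},u_{t_j})\ge H(Z^j\mid V,u_n)\ge H(Z^j\mid u_n)-\sum_ir_i$. Therefore
\begin{equation}\label{eq:A}
F_\lambda+\vartheta H(z\mid u_n)\le n\,G_{n/m}(\lambda+m\vartheta)-\vartheta\Delta .
\end{equation}

\noindent\emph{Step 4. Nearly independent windows:}\\
Inequality \eqref{eq:A} is useful when $\Delta$ is large. When $\Delta$ is small, the cost of one window can be saved. Precisely, for each $\lambda$ and all sufficiently large $n$, uniformly over walks,
\begin{equation}\label{eq:B}
F_\lambda\le\Big[\Big(1-\frac1m\Big)\rho+c_1\Big]n+\lambda\kappa m\,\Delta,\qquad c_1=(m+1)c+5 .
\end{equation}
We prove this in three parts. Put $\zeta=1/(\lambda\kappa m^2)$.

(a) \emph{A predictor with small rate.} Choose $\lambda'$ with $(\rho+1)/\lambda'\le\zeta/2$. Then choose a length $L$ such that $G_L(\lambda')<\rho+1$ and $\log(2\Lambda L+4)\le\zeta L/2$. By \eqref{eq:track}, every walk of length $L$ has a scheme with rate at most $\zeta L/2$ and $\Exp d(Y_L,U_L)\le(\rho+1+c)L$.

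Modify this scheme so that it follows $Y_t$ until the last step, and then jumps to the closer of $U_L$ and $\bar Y_L$. Record the point reached and the length $\chi$ of the jump, rounded up to an integer. The record requires only one bit and one of at most $\Lambda L+2$ integers in addition to $U_L$. So its information about the letters, given $u_L$, is at most $\zeta L$. Moreover, $\chi\le\Lambda L+1$ and $\Exp\chi\le(\rho+c+2)L$.

(b) \emph{One predictor for each window.} Cut the walk of length $n$ into segments of length $L$. For each $i\le m$ build a concatenated scheme as follows. In window $i$ it makes no jumps and records the letters. On every other segment it uses (a). The $m$ schemes use independent auxiliary randomness. Let $R_i$ be the list of records of scheme $i$. Its final point $A_i$ is a function of $(R_i,u_n)$.

In scheme $i$, the numbers $\chi$ are adapted to the records and the nodes visited. Their sum is thus at most $(1-1/m)(\rho+c+2)n+W_i$, where $W_i$ is a sum of martingale differences and $\Exp|W_i|\le(\Lambda L+1)\sqrt{n/L}$. By \eqref{eq:track}, the variable $\sigma=\max_id(Y_n,A_i)$ satisfies
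\begin{equation}\label{eq:sigma}
\Exp\sigma\le(1-1/m)\rho n+(c+2)n+mcn+o(n).
\end{equation}

By \eqref{eq:chain}, $I(z;R_i\mid u_n)\le H(Z^i\mid u_n)+\zeta n$. The $R_i$ are independent given $(z,u_n)$, and together they determine $z$. Writing $R_{-j}$ for all lists but the $j$-th, we get
\begin{equation}\label{eq:indep}
I(R_j;R_{-j}\mid u_n)=I(z;R_j\mid u_n)+I(z;R_{-j}\mid u_n)-H(z\mid u_n)\le\Delta+m\zeta n .
\end{equation}

(c) \emph{Merging the predictors.} Work in the cone $Q_{u_n}$. Since $m=p+1$, (P4) gives a random index $\iota$ such that $A_\iota^\dagger$ is a combination of the other $A_i^\dagger$ with coefficients in $[-1,1]$. Let $M\in\ri Q_{u_n}$ be the centroid of
$$\{y:\ 0\preceq y\preceq A_i\ \text{ for all }i\ne\iota\}.$$
This set contains $e^{-\sigma}Y_n$. By (P2) and (P3),
\begin{equation}\label{eq:sand}
e^{-\sigma}Y_n\preceq mM,\qquad |M|_{A_\iota}\le\langle A_\iota^\dagger,M\rangle\le\sum_{i\ne\iota}\langle A_i^\dagger,M\rangle\le p^2 .
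\end{equation}

Using fresh randomness, draw $M_1,\dots,M_\kappa$ independently from the conditional law of $M$ given $(u_n,\iota,R_\iota)$. Put $U=\sum_lM_l$. Each $M_l$ satisfies $M_l\preceq p^2A_\iota$, so $U\preceq\kappa p^2e^\sigma Y_n$.

The vectors $M,M_1,\dots,M_\kappa$ are conditionally exchangeable. By (P4), all but at most $p$ of them are dominated by the sum of the others. Hence $M\preceq U$, except with probability at most $p/(\kappa+1)\le1/\Lambda$. When $M\preceq U$, \eqref{eq:sand} gives $d(Y_n,U)\le\sigma+\log(\kappa m^2)$.

The final scheme follows $Y_t$ and, at the last step, jumps to the closer of $U$ and $\bar Y_n$. Its cost is at most $\Exp\sigma+\log(\kappa m^2)+n$. To bound its rate, note that the copies are independent of $z$ and of each other given $(u_n,\iota,R_\iota)$. Also, $M$ is a function of $(u_n,\iota,R_{-\iota})$. So the rate is at most
\begin{align*}
\log(2m)+\kappa\,I(R_\iota;M\mid u_n,\iota)&\le\log(2m)+\kappa\sum_{j=1}^mI(R_j;R_{-j}\mid u_n,\iota)\\
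&\le\log(2m)+\kappa m(\Delta+m\zeta n+\log m),
\end{align*}
where we used \eqref{eq:indep}. Together with \eqref{eq:sigma} and $\lambda\kappa m^2\zeta=1$, this proves \eqref{eq:B}.\\

\noindent\emph{Step 5. The bound on $\rho$:}\\
Put $\rho'=(1-1/m)\rho+c_1+1$. By \eqref{eq:B}, $F_\lambda+\vartheta H(z\mid u_n)\le\rho'n+\lambda\kappa m\Delta$ for large $n$. Multiply this inequality by $\vartheta$, multiply \eqref{eq:A} by $\lambda\kappa m$, and add. The terms in $\Delta$ cancel, and we obtain
$$g(\lambda)-\rho'\le\frac{\lambda\kappa m}{\lambda\kappa m+\vartheta}\,\big(g(\lambda+m\vartheta)-\rho'\big).$$
Iterate along $\lambda,\lambda+m\vartheta,\lambda+2m\vartheta,\dots$ The function $g$ is bounded, and the product of the factors tends to zero because the harmonic series diverges. Thus $g(\lambda)\le\rho'$ for all $\lambda$, which gives $\rho\le m(c_1+1)$.

Take $\lambda=1$ and use \eqref{eq:track}. For every power $n\ge n_0(p,b)$ of $m$, every walk of length $n$ has a finitely valued predictor $U$ with
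\begin{equation}\label{eq:pred}
\Exp d(Y_n,U)+I(z;U\mid u_n)\le\gamma_0n,\qquad\gamma_0=m(c_1+1)+c+1 .
\end{equation}
The constant $\gamma_0$ depends only on $p$.\\

\noindent\emph{Step 6. From predictors to a catalogue:}\\
Fix a tree body whose depth $n$ is as in \eqref{eq:pred}. Consider walks that start at its root vector. Their laws form a compact convex polytope, since \eqref{eq:walk} is linear in the law after clearing denominators.

For a family $\mu=(\mu_v)$ of finitely supported probability measures on the sets $\ri Q_v$, put
$$\phi_\mu(v,a)=-\log\int e^{-d(a,U)}\,d\mu_v(U)\ \ge0 .$$
Given a walk, let $\mu_v$ be the law of its predictor conditionally on $u_n=v$, chosen arbitrarily at leaves of probability zero. By Jensen's inequality, $\Exp\phi_\mu(u_n,Y_n)$ is at most the left side of \eqref{eq:pred}. This expectation is convex in $\mu$ and linear in the law of the walk. The minimax theorem \cite{fan} therefore gives a single $\mu$ such that $\Exp\phi_\mu(u_n,Y_n)\le(\gamma_0+1)n$ for all these walks.

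Call $a\in\ri Q_v$ \emph{heavy} if $\phi_\mu(v,a)\le4(\gamma_0+1)n$, and put $\alpha=4(\gamma_0+1)n+\log2$. The closed ball of radius $\alpha$ around a heavy point has $\mu_v$-measure at least $2e^{-\alpha}-e^{-\alpha}=e^{-\alpha}$. Let $\U_v$ be a maximal set of heavy points at pairwise distances greater than $2\alpha$. Then $|\U_v|\le e^\alpha$, and every heavy point is within $2\alpha$ of $\U_v$.

Now let $y\in X$ and $\omega$ be given. At each internal node $u$, choose a letter $z_u$ such that $2z_u$ dominates the conditional $\omega$-probabilities of the children. If $u$ has probability zero, take any letter. Define $\tilde y$ from the root vector by $\tilde y_w=\Psi_w(\tilde y_u,z_u)$. This family satisfies all local constraints, so $\tilde y\in X$.

The path to a leaf $v$ drawn from $\omega$, with these letters, is a walk with $Y_n=\tilde y_v$. Iterating \eqref{eq:fair} gives $\Exp|y_v|_{\tilde y_v}\le(2p)^n$. Apply Markov's inequality twice: with probability at least $1/2$, the point $\tilde y_v$ is heavy and $y_v\preceq4(2p)^n\tilde y_v$. This proves \eqref{eq:cat} with $K=4(2p)^ne^{2\alpha}$.

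For an arbitrary depth $n$, append chains of copies to the leaves until the depth is a power of $m$ that is at least $n_0$. This requires depth at most $m(n+n_0)$. The lemma follows with $\gamma=m(\log(2p)+8\gamma_0+8)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The theorem follows by recursion from the analysis of one run.
\begin{lemma}[\bf One run]\label{lem:run}
Let $K$ be as in Lemma~\ref{lem:cat}. A run asks each part for at most $q=C(p)K^{2p+1}\log^3(N/\xi)$ cuts. It yields an assignment $\hat x$ with $\sum_vf_v(\hat x^v)\le f_o(x^o)+4N\xi$, and a $4N\xi$-cut of $f_o$ at $x^o$.\hfill$\square$
\end{lemma}
\begin{proof}
\emph{The search in one cell:}\\
The function $\tau-\check f_v(x^v)$ is concave and at least $-2N$ on $\Gamma$. While the loop continues, it is nonnegative at some $y_0\in\Gamma$. So $\Gamma'$ contains $y_0+\frac\xi{2N}(\Gamma-y_0)$.

A query that does not produce a witness cuts off the centroid of $\Gamma'$. By (P2), there are $O(p\log(N/\xi))$ queries. A recorded witness is valid, because $\bar\tau\ge h(\bar x)-\xi\ge f_v(\bar x)-2\xi$.\\

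\noindent\emph{The number of phases:}\\
For $h\in\Hs$, let $s_v$ be the linear functional with $s_v(x^v,\tau,1)=\tau-h_v(x^v)$. It is nonnegative at the witnesses of $v$, and $\sum_vs_v(y_v)\le-\xi$ for all $y\in X$. Define
$$e_v(y,h)=\max\{-s_v(y'):\ 0\preceq y'\preceq y_v\}\ge0,\qquad\Phi=\sup_{y\in X,\,h\in\Hs}\ \sum_ve_v(y,h),$$
using the orders of the current cones $Q_v$. As long as $X$ and $\Hs$ are nonempty, $\xi\le\Phi\le3pN^2$. For the lower bound take $y'=y_v$. For the upper bound, note that $y'$ is a point of $X_v$ multiplied by a number in $[0,1]$.

We show that each phase halves $\Phi$. A superscript $+$ marks objects at the end of the phase, so $X^+\subseteq X$ and $\Hs^+\subseteq\Hs$. Norms always refer to the cones at its beginning. Fix $y\in X^+$ and $h\in\Hs^+$.

Let $U\in\U_v$, and let $y'\in Q_v^+$ have $|y'|_U=1$. Then $y'$ lies in one of the covering balls, and the corresponding cell meets $X_v^+$. That cell was not excluded, so it contains a witness. A positive multiple of the witness lies in the same ball, and $s_v$ is nonnegative there. By homogeneity,
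\begin{equation}\label{eq:cell}
-s_v(y')\le2\eta\,|y'|_U\,\|s_v\|_U\qquad\text{for all }y'\in Q_v^+ .
\end{equation}

Apply the catalogue property with $\omega_v$ proportional to $e_v^+(y,h)$; if these all vanish, there is nothing to prove. It provides $\tilde y\in X$. At a leaf satisfying \eqref{eq:cat} we have $\tilde y_v\in\ri Q_v$, and \eqref{eq:cell} gives $e_v^+(y,h)\le2\eta K^2\|s_v\|_{\tilde y_v}$. Moreover,
$$\|s_v\|_{\tilde y_v}=\max_{0\preceq y'\preceq\tilde y_v}s_v(\tilde y_v-2y')=s_v(\tilde y_v)+2e_v(\tilde y,h).$$
The last expression is nonnegative at every leaf, and its sum over all leaves is at most $2\Phi$. The leaves satisfying \eqref{eq:cat} carry at least half of $\sum_ve_v^+(y,h)$. Hence $\Phi^+\le8\eta K^2\Phi=\Phi/2$.

There are thus $O(\log(pN/\xi))$ phases in a test and $O(\log(N/\xi))$ tests. In each phase a part has at most $K(48K^2)^p$ cells. This gives the bound $q$.\\

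\noindent\emph{The outcome of the bisection:}\\
Let $\check F(x^o)$ be the minimum of $\sum_v\check f_v(x^v)$ over assignments. As a function of $x^o$, it is a convex $|o|$-Lipschitz minorant of $f_o$, and it only increases during the run. If a test ends with $X=\emptyset$, then $\check F(x^o)>\theta$.

Suppose instead that it ends with $\Hs=\emptyset$. Each $\Hs_v$ is compact and convex. It contains every supporting affine function of $f_v-2\xi$ with slopes at most $|v|$. By the minimax theorem, there is an assignment $\hat x$ with $\sum_vh_v(\hat x^v)<\theta+\xi$ for all $h\in\prod_v\Hs_v$. The leader can determine it from the witnesses. Taking supporting functions at $\hat x$ gives $\sum_vf_v(\hat x^v)\le\theta+(2N+1)\xi$.

The same two conclusions hold trivially, with weak inequalities, at the initial endpoints $-|o|$ and $|o|$. At the end of the bisection we therefore have an assignment with
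$$\check F(x^o)\le f_o(x^o)\le\sum_vf_v(\hat x^v)\le\check F(x^o)+4N\xi .$$
A supporting affine function of $\check F$ at $x^o$, with slopes at most $|o|$, is the required cut.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Below, implied constants may depend on $k$, $\ell$ and $S$.\\

\noindent\emph{Accuracy and rounding:}\\
By Lemma~\ref{lem:run}, a leader at stage $j$ produces $\varepsilon_j$-cuts from $\xi$-cuts, where $\xi=2\varepsilon_{j+1}$. Half of this tolerance is available for rounding. Round each query point to a grid in the box with mesh of order $\xi/(pN)$. Round the slopes of the reply toward zero, and lower its constant term to a grid value that keeps it a minorant. By the Lipschitz bounds, the result is a $\xi$-cut at the original point. Each message then has $O(\log(N/\varepsilon))$ bits.

In the final descent each stage has at most $N$ clusters. The errors of the runs therefore add up to at most $\varepsilon_0+N\sum_{j\ge1}\varepsilon_j\le4\varepsilon/7$. Round each of the at most $kN$ scalar variables when it is first fixed, with error at most $\varepsilon/(4kN^2)$. This adds at most $\varepsilon/4$, so the output is an $\varepsilon$-solution.\\

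\noindent\emph{Routing:}\\
Consider a cluster other than $\V$. Each of its agents can reach, in at most $D$ steps inside the cluster, one of the at most $\beta$ members that have a leaving edge. Hence no $\beta+1$ members are at pairwise internal distances greater than $2D$. The cluster is connected, so its internal diameter is below $\beta(2D+1)$.

A leader can thus exchange one message with each of its at most $b^n$ parts in $t_0=O(Db^n\log(N/\varepsilon))$ rounds. The clusters of one stage are disjoint and can work simultaneously. Pad all loops to their worst-case lengths. The parts are then idle whenever their parent communicates, and no link is needed twice in the same round.\\

\noindent\emph{Number of rounds:}\\
Let $q=O(K^{2p+1}\log^3(N/\varepsilon))$ bound the number of queries at every stage. The duration $T_j$ of a run at stage $j$ satisfies $T_j\le q(T_{j+1}+t_0)$, with $T_S=0$. The algorithm, including the final descent, therefore takes $O(q^St_0)$ rounds. By Lemma~\ref{lem:cat} and the choice of $n$,
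$$K^S=O\big(N^{\gamma/(\ell\log2)}\big),\qquad b^n=O\big(N^{(\log_2b_0)/S}\big).$$
Neither $\gamma$ nor $b_0$ depends on $\ell$ or $S$. Choose $\ell$ with $(2p+1)\gamma/(\ell\log2)\le\delta/3$, and $S$ with $(\log_2b_0)/S\le\delta/3$. The total is $O(DN^{2\delta/3}\log^{3S+1}(N/\varepsilon))$, which implies \eqref{eq:rounds}.\\

\noindent\emph{Packet losses:}\\
An agent completes round $r+1$ only after each neighbor has completed round $r$. The counters of neighbors thus differ by at most one, and their residues modulo $3$ identify them.

Consider an agent whose counter is minimal in the network. Every packet sent to it contains the bit it needs from that neighbor. By Assumption~\ref{ass:loss}, it completes a round within $T+1$ iterations. So the minimal counter increases at least once every $T+1$ iterations, and RNC reproduces NC within the stated time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
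Take $S=1$ and $\xi=\varepsilon/(4N)$, and let the central unit act as the leader of $\V$. Its parts are the single agents. A subgradient gives an exact cut; at boundary points, query a nearby interior point instead, which gives a $\xi$-cut with bounded slopes. With $\ell$ chosen as above, Lemma~\ref{lem:run} gives the claim.
\end{proof}

\end{document}
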